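# How Much Causal Influence Can a Social Learning Network Carry?

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks whether the total causal influence in a social learning network can grow with the number $K$ of agents. We measure it by the leading eigenvalue $\rho$ of the causal influence matrix of Kayaalp and Sayed, whose eigenvector is CausalRank. For uniformly informative agents, the answer depends on how beliefs are pooled. Under geometric pooling, $\rho$ is bounded independently of the network, and a bounded number of bots can take over the ranking. Under arithmetic pooling with two hypotheses, $\rho$ can be of order $\sqrt K$ and no larger. Our main result concerns arithmetic pooling on lattices of dimension $n\ge3$ with Gaussian data, where influence undergoes a phase transition. Above a critical informativeness, it decays exponentially with distance and $\rho$ is bounded. Below it, influence decays polynomially and $\rho$ grows as a power of $K$. We determine both exponents in terms of the critical moment of a directed polymer.

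## 1. Introduction

Kayaalp and Sayed (2026) define the causal influence of one agent on another as the change in the second agent's long-run belief when the first agent's belief is held fixed. Their CausalRank algorithm collects these influences in a matrix $\bar C$ and returns its Perron eigenvector. The eigenvalue $\rho$ is computed along the way but is not studied.

This eigenvalue has a direct meaning. When all agents are alike, it is the sum of the influences of one agent on the whole network. In general, as we show for their model, $2\rho$ is the size beyond which a clique of bots alters the ranking. We therefore ask: *can $\rho$ grow with the network, and how far does the influence of one agent reach?*

We answer this for the geometric pooling rule that they analyze, and for the arithmetic rule that they mention and set aside.

### 1.1 Contributions

- In Sec. 4.1, we prove that geometric pooling gives $\rho\le 2+2(\log H)/d$ on every network, where $H$ is the number of hypotheses and $d$ is the least informativeness. For $H=2$, the unidirectional ring is extremal.
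- In Sec. 4.2, we prove that arithmetic pooling gives $\rho=O(\sqrt K)$ on every network and under any dependence between the agents' data. Fully connected networks attain this order.
- In Sec. 4.3, we prove the phase transition on lattices and find the exponents throughout the long-range phase (Theorem 4). We also show that a common source of data, however weak, keeps $\rho$ bounded on every network.
- In Sec. 5, we show that under geometric pooling, a number of bots that depends only on $d$ lifts any agent above all other original agents.

### 1.2 Challenges under arithmetic pooling

**Nonlinearity.** Log-belief ratios no longer follow a linear recursion. Linearizing the beliefs around the truth does not suffice either, because the linearized recursion conserves false belief on average.

**Rare runs of misleading data.** When the data are moderately informative, most false belief is removed where a rare run of observations has first amplified it. Second moments do not capture this effect.

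**Logarithmic averaging.** Causal influence is defined through an expected logarithm, so a lower bound must control the lower tail of the belief.

## 2. Related Work

**Causal influence.** Kayaalp and Sayed (2026) derive formulas for geometric pooling on a fixed network, and Kayaalp et al. (2024) extend them to asynchronous federated systems. Neither work treats arithmetic pooling or the growth of $\rho$.

**Arithmetic pooling.** Truth learning was proved by Jadbabaie et al. (2012) and, for the form used here, by Zhao and Sayed (2012). Inequality (10) below adapts their argument with the logarithm of the true belief. Kayaalp et al. (2022) express the learning rate through a product of random matrices, which we also use. Salami et al. (2017) show how some agents can control others over weakly connected graphs. These works concern networks of fixed size.

**Stubborn agents and ranking.** Random walks are a standard tool for linear opinion models with stubborn agents (Ghaderi and Srikant, 2014). The sensitivity of eigenvector rankings to tightly knit groups was observed by Lempel and Moran (2000).

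**Directed polymers.** We rely on the theory of the polymer phase transition (Bolthausen, 1989; Comets and Yoshida, 2006; Junk and Lacoin, 2024, 2025). These results concern a linear equation. The closest precedent for our Lemma 3 is the point-to-point moment bound of Junk (2023) on $\mathbb Z^n$. We need a version on a torus beyond its mixing time, and prove it differently. Our upper bound uses the classical Keller–Osserman barrier method. For weakly informative data, our distance exponent agrees with that of the probability that a critical branching random walk hits a distant point (Le Gall and Lin, 2015).

**Notation.** We write $a\lesssim b$ if $a\le cb$ for a constant $c$ that does not depend on the network size, the agents or the time, and $a\asymp b$ if also $b\lesssim a$. For a random variable, $\|\cdot\|_s$ is the $L^s$ norm. The $m$-th basis vector is $e_m$. Scalar functions act on vectors entrywise.

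## 3. Social Learning and Causal Effects

### 3.1 Problem setting

There are $K\ge2$ agents and $H$ hypotheses, of which $\theta^\circ$ is true. The observations $\xi_{k,i}$ are i.i.d. over time $i$ and may be dependent across agents $k$. The likelihoods $L_k(\cdot|\theta)$ of each agent are mutually absolutely continuous. The informativeness $d_k(\theta)=D_{\rm KL}(L_k(\cdot|\theta^\circ)\|L_k(\cdot|\theta))$ is finite. Initial beliefs are deterministic and positive.

In the *Gaussian model*, $H=2$ and the observations are $\mathcal N(0,1)$ under $\theta^\circ$ and $\mathcal N(\sqrt{2d},1)$ under the alternative $\theta'$. Every agent then has informativeness $d>0$. These observations are independent across agents unless stated otherwise.

The combination matrix $A$ is left-stochastic and irreducible, with Perron vector $v$. Put $P=A^{\mathsf T}$. Let $(X_j)$ be the Markov chain with transition matrix $P$, and let $\tau_m$ be its hitting time of $m$. Each agent performs the Bayesian update

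$$\psi_{k,i}(\theta)\propto L_k(\xi_{k,i}|\theta)\,\mu_{k,i-1}(\theta)\tag{1}$$

and then pools geometrically or arithmetically:

$$\mu_{k,i}(\theta)\propto\prod_\ell\psi_{\ell,i}(\theta)^{P_{k\ell}}\qquad\text{or}\qquad\mu_{k,i}(\theta)=\sum_\ell P_{k\ell}\,\psi_{\ell,i}(\theta).\tag{2}$$

### 3.2 Causal influence

An intervention on $m$ fixes the belief that $m$ holds and shares at the uniform distribution. Let $\lambda_{m\to k}(\theta)$ be the limit of $\mathbb E\log[\mu_{k,i}(\theta^\circ)/\mu_{k,i}(\theta)]$ under this intervention. Without intervention, this limit is $+\infty$ in all our settings. The dose-independent influence of Kayaalp and Sayed (2026) is then

$$\bar C_{m\to k}=1-\frac1{1+\sum_{\theta\ne\theta^\circ}e^{-\lambda_{m\to k}(\theta)}},\qquad \bar C_{m\to m}=1-\frac1H.\tag{3}$$

The matrix $\bar C=[\bar C_{m\to k}]$ is positive. Its Perron eigenvalue is $\rho$, and CausalRank is the probability vector $q$ with $\bar Cq=\rho q$.

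### 3.3 Lattices and directed polymers

On a lattice of dimension $n$, each agent gives weight $\alpha\in[0,1)$ to itself and $(1-\alpha)/2n$ to each nearest neighbor. For $H=2$, write

$$W_{k,i}=L_k(\xi_{k,i}|\theta')/L_k(\xi_{k,i}|\theta^\circ),\qquad W_i=\operatorname{diag}(W_{k,i}),$$

so that $\mathbb EW_{k,i}=1$. In the Gaussian model on $\mathbb Z^n$, set

$$Z_t(y)=[PW_1PW_2\cdots PW_t]_{0y},\qquad Z_t=\sum_yZ_t(y).\tag{4}$$

The martingale $Z_t$ is the partition function of a directed polymer at inverse temperature $\sqrt{2d}$. *Weak disorder* means that its limit is positive. Its critical moment is

$$p^*(d)=\sup\{s\ge1:\ \sup_t\mathbb EZ_t^s<\infty\}.$$

**Theorem 1 (Polymer phase transition; known).** *There is a finite $d_c=d_c(n,\alpha)$, positive exactly when $n\ge3$, with the following properties.*

1. *Weak disorder holds for $d<d_c$. For $d>d_c$, $\lim_t t^{-1}\mathbb E\log Z_t<0$.*
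2. *In weak disorder, $p^*\ge1+2/n$, and $\mathbb EZ_t^s$ grows exponentially for every $s>p^*$.*
3. *If $n\ge4$, or if $n=3$ and $\alpha=0$, then weak disorder holds at $d_c$ and $p^*(d_c)=1+2/n$.*

For parts 1 and 3, see Junk and Lacoin (2025, Sec. 1, Theorem 2.1, Propositions 2.3 and 2.6, Corollaries 2.5 and 2.10). For part 2, see Junk and Lacoin (2024, Corollaries 2.11 and 2.20, Proposition 2.19).

We also need

$$p^*(d)>1+2/n\qquad\text{for }d<d_c.\tag{5}$$

As in Junk (2023), this follows from hypercontractivity. For $d<d'<d_c$, the Ornstein–Uhlenbeck operator with correlation $\sqrt{d/d'}$ maps $Z_t$ at level $d'$ to $Z_t$ at level $d$. Nelson's inequality then gives $p^*(d)-1\ge(d'/d)(p^*(d')-1)$.

## 4. Theoretical Results

### 4.1 Geometric pooling

Kayaalp and Sayed (2026, Sec. 5.1) express $\lambda_{m\to k}$ as a series in the matrix obtained from $P$ by deleting agent $m$. In terms of the Markov chain, their formula reads

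$$\lambda_{m\to k}(\theta)=\mathbb E_k\sum_{j=1}^{\tau_m-1}d_{X_j}(\theta),\qquad k\ne m.\tag{6}$$

**Theorem 2 (Bounded total influence).** *Under geometric pooling, suppose that $d_k(\theta)\ge d>0$ for all $k$ and $\theta\ne\theta^\circ$. Then every column sum of $\bar C$, and hence $\rho$, is at most $2+2(\log H)/d$. For $H=2$, these quantities are at most*

$$\frac12+\sum_{j=0}^{K-2}\frac1{1+e^{jd}}\ \le\ 1+\frac{\log2}{d}.$$

*The left-hand side equals $\rho$ for the unidirectional ring with $d_k(\theta')=d$ and no self-loops.*

*Proof.* Let $F(y)=(H-1)/(H-1+e^y)$. This function decreases, and $\int_0^\infty F=\log H$. By (6), $\bar C_{m\to k}\le F(d(\mathbb E_k\tau_m-1))$.

For fixed $k$, the times $\tau_m$ with $m\ne k$ are distinct positive integers. Any $j$ of their means therefore sum to at least $j(j+1)/2$, so the $j$-th smallest mean is at least $(j+1)/2$. The column sum is thus at most $F(0)+\sum_{j\ge0}F(jd/2)\le2+2(\log H)/d$.

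For $H=2$, $F$ is convex on $[0,\infty)$, and Jensen's inequality gives

$$\sum_{m\ne k}\bar C_{m\to k}\le\mathbb E_k\sum_{m\ne k}F(d(\tau_m-1))\le\sum_{j=0}^{K-2}F(jd).$$

On the ring, the hitting times are $1,\dots,K-1$ deterministically, so equality holds in every column. ∎

On a periodic lattice, influence is far smaller than this bound. The mean return time is $K$, so symmetry gives $\mathbb E_k\tau_m\ge K-1$ for the neighbors of $m$, and hence for all $k\ne m$. Thus $\bar C_{m\to k}\le e^{-d(K-2)}$ even for neighbors, and $\rho\to1/2$.

### 4.2 Arithmetic pooling

From now on $H=2$. Assume that the two likelihoods of every agent are at total variation distance at least $\Delta>0$. Write $u_{k,i}=\mu_{k,i}(\theta')$ for the false belief and $\omega_{k,i}=u_{k,i}/(1-u_{k,i})$ for its odds. Under the intervention on $m$, for $k\ne m$,

$$u_{k,i}=\frac{P_{km}}2+\sum_{\ell\ne m}P_{k\ell}\,\phi(W_{\ell,i},u_{\ell,i-1}),\qquad\phi(W,u)=\frac{Wu}{1-u+Wu}.\tag{7}$$

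The Bayesian update multiplies the odds by $W$, and the odds are convex in $u$. Therefore

$$\omega_{k,i}\le P_{km}+\sum_{\ell\ne m}P_{k\ell}W_{\ell,i}\,\omega_{\ell,i-1}.\tag{8}$$

We omit the time index for variables in steady state.

**Lemma 1 (Steady state).** *Without intervention, $\mathbb E\log\omega_{k,i}\to-\infty$. Under intervention, (7) has a unique stationary law on $(0,1)^{K-1}$, and $\lambda_{m\to k}$ exists and equals $-\mathbb E\log\omega_k$. For $k\ne m$, we have $\mathbb E\omega_k\le1$ and*

$$\tfrac12e^{\mathbb E\log u_k}\le\bar C_{m\to k}\le e^{\mathbb E\log\omega_k}\le2\,\mathbb Eu_k.\tag{9}$$

*The vector $V_k=-\mathbb E\log\psi_k(\theta^\circ)$, with $V_m=\log2$, satisfies*

$$V_k+2\Delta^2\,\mathbb Eu_k^2\le-\mathbb E\log(1-u_k)\le(PV)_k,\qquad k\ne m.\tag{10}$$

*Proof.* See Appendix A. ∎

Lower bounds will come from a linear recursion $w$ and a correction $S$. Let $\chi(y)=y\log(1+4y)$ and $0\le\epsilon\le1/4$. Start from $S_0=0$ and any $w_0\ge0$ with $w_0(k)\le u_{k,0}$ for $k\ne m$. Set

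$$w_i=P(W_iw_{i-1}+\epsilon e_m),\qquad S_i=P\big(W_iS_{i-1}+\chi(W_iw_{i-1})\big).\tag{11}$$

**Lemma 2 (Linear comparison).** *If $k\ne m$ and $w_i(k)>0$, then*

$$u_{k,i}\ge w_i(k)\,e^{-S_i(k)/w_i(k)},\qquad\frac{S_i(k)}{w_i(k)}\le4\sum_{j=1}^i\max_zW_{z,j}w_{j-1}(z).\tag{12}$$

*Proof.* The function $\Psi(w,S)=we^{-S/w}$, with $\Psi(0,0)=0$, is convex and homogeneous of degree one, hence subadditive. Let $g(y)=y/(1+4y)$. If $u\ge\Psi(w,S)$, then

$$\phi(W,u)\ge g(Wu)\ge g(W\Psi(w,S))\ge\frac{W\Psi(w,S)}{1+4Ww}=\Psi\big(Ww,\,WS+\chi(Ww)\big).$$

The last expression never exceeds $g(Ww)\le1/4$. At agent $m$, it can therefore be increased by $\epsilon=\Psi(\epsilon,0)$ without exceeding the shared belief $1/2$. Averaging with $P$ and using subadditivity proves the first claim by induction. The second follows by induction from $\chi(y)\le4y^2$. ∎

**Theorem 3 (Square-root law).** *Under arithmetic pooling, for every network and every dependence between the agents' observations,*

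$$\boxed{\rho\le\frac12+\frac{\sqrt{2K\log2}}{\Delta}}$$

*In the Gaussian model on the fully connected network with $P_{k\ell}=1/K$, we have $\rho\asymp\sqrt K$.*

*Proof.* Multiply (10) by $v_k$, sum over $k\ne m$, and use $v^{\mathsf T}P=v^{\mathsf T}$. This gives

$$2\Delta^2\sum_{k\ne m}v_k\,\mathbb Eu_k^2\le v_m\big(V_m-(PV)_m\big)\le v_m\log2.\tag{13}$$

The matrix $\bar C-I/2$ is similar to the matrix with zero diagonal and off-diagonal entries $\bar C_{m\to k}\sqrt{v_k/v_m}$. By (9) and (13), each row of the latter has squared Euclidean norm at most $2(\log2)/\Delta^2$. Its Frobenius norm bounds its spectral radius, which proves the first claim.

On the fully connected network, take $w_0=0$, $\epsilon=1/4$ and $T=\lfloor\sqrt K\rfloor$. The vectors in (11) are constant across agents. With bars denoting averages over agents,

$$w_i=\overline{W_i}\,w_{i-1}+\frac1{4K},\qquad\frac{S_i}{w_i}\le\frac{S_{i-1}}{w_{i-1}}+4w_{i-1}\frac{\overline{W_i^2}}{\overline{W_i}}\quad(i\ge2),$$

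and $S_1=0$. By Jensen's inequality, $\overline{W_i^2}$ and $1/\overline{W_i}$ are bounded in $L^2$. Since $\mathbb Ew_i=i/4K$, we get $\mathbb E[S_T/w_T]\lesssim T^2/K\le1$.

Next, $\log y\ge(y-1)/y$ gives $0\le-\mathbb E\log\overline{W_i}\lesssim K^{-1/2}$. Apply the arithmetic–geometric mean inequality to $4Kw_T=\sum_{j=1}^T\prod_{i=j+1}^T\overline{W_i}$. It yields $\mathbb E\log w_T\ge\log(T/K)-O(1)$. By (9) and (12), $\bar C_{m\to k}\gtrsim K^{-1/2}$ for every pair. ∎

### 4.3 Lattice architectures

Let the agents form the torus $(\mathbb Z/N\mathbb Z)^n$, so that $K=N^n$. Let $|x|$ be the Euclidean distance from $0$ on the torus. By symmetry, $\rho=\sum_x\bar C_{0\to x}$. For $s>1$, define

$$\Gamma_s(x)=\min\Big\{|x|^{-2/(s-1)},\ |x|^{2-n}+K^{-1/s}\Big\}.$$

**Theorem 4 (Phase transition for causal influence).** *Consider arithmetic pooling in the Gaussian model on the torus, and let $p=\min\{p^*(d),2\}$.*

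*(a) If $d>d_c$, then $\bar C_{0\to x}\lesssim e^{-c|x|}$ for some $c>0$, and $\rho$ is bounded in $K$. This covers every $d>0$ when $n\le2$.*

*(b) If $d<d_c$, then for every $\varepsilon>0$ there is $r_0$ such that, for all $N$ and all $|x|\ge r_0$,*

$$\boxed{|x|^{-\varepsilon}\,\Gamma_p(x)\le\bar C_{0\to x}\le|x|^{\varepsilon}\,\Gamma_p(x)}\tag{14}$$

*Consequently,*

$$\boxed{\rho=K^{\zeta+o(1)},\qquad\zeta=1-\max\Big\{\frac1p,\ \frac2{n(p-1)}\Big\}>0}\tag{15}$$

*(c) If $d=d_c$ and part 3 of Theorem 1 applies, then the upper bound in (14) holds with $p=1+2/n$, and $\rho=K^{o(1)}$.*

*Proof.* Part (a) is proved in Appendix B. That appendix also shows that in weak disorder, $\bar C_{0\to x}\lesssim\Gamma_s(x)$ for every $s>p$ and large $|x|$. Appendix D shows that $\bar C_{0\to x}\gtrsim|x|^{-\delta}\Gamma_s(x)$ for every $\delta>0$, every $s\in(1+2/n,p)$ and large $|x|$. This interval is nonempty for $d<d_c$, by (5). With $r=|x|$,

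$$-\frac{\log\Gamma_s(x)}{\log r}=\max\Big\{\frac2{s-1},\ \min\Big\{n-2,\frac{\log K}{s\log r}\Big\}\Big\}+O\Big(\frac1{\log r}\Big).$$

The main term is continuous in $s$, uniformly in $K$ and $r$. Letting $s\to p$ proves (14) and the upper bound in (c).

It remains to sum over $x$. If $p\le n/(n-2)$, then $\Gamma_p(x)=|x|^{-2/(p-1)}$, whose sum is $N^{n-2/(p-1)+o(1)}$. Otherwise $\Gamma_p(x)\asymp|x|^{2-n}+K^{-1/p}$, whose sum is of order $K^{1-1/p}$. ∎

Theorem 4 has the following consequences.

- In the long-range phase, when the lattice is large compared with $|x|$, influence decays with distance exponent $\max\{n-2,\,2/(p-1)\}$.
- For weakly informative data, the exponents are explicit. Let $e^{-2d_2}$ be the probability that two independent walks on $\mathbb Z^n$ with the same starting point ever meet again. For $d<d_2$, we have $p=2$ (Bolthausen, 1989). Then $\rho=K^{1/3+o(1)}$ for $n=3$ and $\rho=K^{1/2+o(1)}$ for $n\ge4$. The exponent in Theorem 3 is thus attained with bounded degree.
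- For $\alpha=0$, $p^*$ is continuous and strictly decreasing on $(0,d_c]$ (Junk and Lacoin, 2026, Proposition 1.1). As $d$ increases from $d_2$ to $d_c$, the exponent $\zeta$ therefore decreases continuously to $0$.

**Remark 1 (Expected beliefs).** The proofs bound $\mathbb Eu_x$ from above and $e^{\mathbb E\log u_x}$ from below. Hence (14) also holds for the expected false belief $\mathbb Eu_x$.

Under geometric pooling, (6) does not depend on the correlation between the agents' data. Under arithmetic pooling, correlation can change the order of $\rho$.

**Proposition 1 (A common source of data).** *In the Gaussian model, let the observations be jointly Gaussian with correlation $\kappa>0$ between every two agents. Then, under arithmetic pooling on any network, $\rho\le\frac12+(1-e^{-\kappa d/4})^{-2}$.*

*Proof.* Write $W_{k,i}=M_iW'_{k,i}$ with independent mean-one lognormal factors, where $\mathbb E\sqrt{M_i}=e^{-\kappa d/4}$. In steady state, let $\Pi_j$ be the product of the $j$ most recent factors $M_i$. Iterate (8) backwards. The remainder after $t$ steps has mean at most $\mathbb P_k(\tau_m>t)$, which tends to zero. Thus

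$$\mathbb E[\omega_k\mid M]\le\sum_{t\ge1}\mathbb P_k(\tau_m=t)\,\Pi_{t-1}.$$

The geometric mean $Y\mapsto e^{\mathbb E\log Y}$ is superadditive, and $\sum_{m\ne k}\mathbb P_k(\tau_m=t)\le1$. By (9) and conditional Jensen,

$$\sum_{m\ne k}\bar C_{m\to k}\le\exp\mathbb E\log\sum_{j\ge0}\Pi_j\le\Big(\sum_{j\ge0}\mathbb E\sqrt{\Pi_j}\Big)^2=(1-e^{-\kappa d/4})^{-2}.\qquad∎$$

## 5. Manipulating the Causal Ranking

Kayaalp and Sayed (2026) find experimentally that CausalRank resists bots that simply follow a chosen agent. Bots that also follow one another behave differently.

Take geometric pooling with $H=2$ and $d_k\ge d>0$. Add $B$ bots with zero informativeness. Each bot gives weight $\eta$ to agent $m$ and $(1-\eta)/B$ to every bot. Agent $m$ multiplies its old weights by $1-\gamma$ and gives $\gamma/B$ to every bot. Below, $\bar C$, $\rho$, $q$ and $\lambda$ refer to the original network. Put $b_m=1/2$ and $b_k=(1+e^{d_m+\lambda_{k\to m}})^{-1}$ for $k\ne m$.

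**Proposition 2 (Bot threshold).** *Let $\eta\to0$ and then $\gamma\to0$. The normalized CausalRank scores of the original agents converge to $q$ if $B<2\rho$, and to a multiple of $(\frac B2I-\bar C)^{-1}b$ if $B>2\rho$. There is $B_0$, depending only on $d$, such that $m$ has strictly the largest of these limiting scores when $B\ge B_0$.*

*Proof.* We read the four blocks of the enlarged influence matrix from (6).

- For two original agents, an excursion among the bots acts as a self-loop of weight $\gamma$ at $m$. This block tends to $\bar C$.
- A walk from a bot reaches $m$ without collecting information. The influence of $k$ on a bot thus tends to $b_k$.
- A walk from an original agent visits $m$ on average $1/\gamma$ times before reaching a bot. The influence of a bot on an original agent thus tends to $0$.
- For fixed $\gamma$, a walk from one bot hits another before leaving the bots with probability $1-O(\eta)$. The expected information collected after leaving is bounded in $\eta$. Influences between bots thus tend to $1/2$.

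The limiting matrix is

$$\begin{pmatrix}\bar C&b\mathbf 1^{\mathsf T}\\0&\frac12\mathbf 1\mathbf 1^{\mathsf T}\end{pmatrix}.$$

For $B\ne2\rho$, its leading eigenvalue $\max\{\rho,B/2\}$ is simple. The Perron vectors therefore converge to the corresponding eigenvector, which has the stated form.

Let $\Lambda=1+(\log2)/d$. Since $b_k\le\bar C_{k\to m}$, Theorem 2 bounds both $\sum_kb_k$ and the column sums of $\bar C$ by $\Lambda$. For $B>2\Lambda$, the vector $(I-2\bar C/B)^{-1}b$ is within $\ell^1$ distance $2\Lambda^2/(B-2\Lambda)$ of $b$. On the other hand, $b_m-b_k\ge\frac12-(1+e^d)^{-1}>0$ for $k\ne m$. ∎

## 6. Conclusion

For uniformly informative agents, total causal influence is bounded under geometric pooling. Under arithmetic pooling it can grow like $\sqrt K$. On lattices, it grows polynomially below the polymer critical point and stays bounded above it.

Our arithmetic results are for two hypotheses, and Theorem 4 is for Gaussian data. At $d=d_c$, we have not proved the pointwise lower bound in (14), and we do not know whether $\rho$ is bounded.

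## Appendix A. Proof of Lemma 1

**Dissipation.** We have $1-\phi(W,u)=(1-u)/(1-u+Wu)$. For fixed $u$, Pinsker's inequality gives

$$-\mathbb E\log(1-u+W_{k,i}u)=D_{\rm KL}\big(L_k(\cdot|\theta^\circ)\,\big\|\,(1-u)L_k(\cdot|\theta^\circ)+uL_k(\cdot|\theta')\big)\ge2\Delta^2u^2.$$

The Bayesian update therefore lowers $-\mathbb E\log(1-u)$ by at least $2\Delta^2\mathbb Eu^2$. By convexity, its value after pooling is at most the $P$-average of its values before pooling. In steady state, these two facts are (10).

Without intervention, sum the same inequalities against $v$ and over time. This gives $\sum_i\mathbb Eu_{k,i}^2<\infty$. The analogue of (8) bounds $\mathbb E\omega_{k,i}$, so $\mathbb E\log\omega_{k,i}\to-\infty$.

**Uniform integrability.** Under intervention, (8) and irreducibility give $\limsup_i\mathbb E\omega_{k,i}\le1$. Also $\phi(W,u)\ge u\min\{W,1\}$. Following a path from $m$ to $k$ bounds $-\log u_{k,i}$, for $i\ge K$, by a constant plus at most $K$ terms $|\log W_{\ell,j}|$. These terms are integrable. Hence the variables $\log\omega_{k,i}$ are uniformly integrable. The chain of log-odds is Feller and tight, so it has a stationary law.

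**Convergence.** Write $\psi_\ell=\psi_{\ell,i}(\theta')$. In log-odds coordinates, the Jacobian of (7) has entries

$$\frac{P_{k\ell}\,\psi_\ell(1-\psi_\ell)}{u_{k,i}(1-u_{k,i})},\qquad k,\ell\ne m.$$

By concavity of $u(1-u)$, row $k$ sums to at most $1-P_{km}$. By irreducibility, a product of $K$ such matrices has all row sums below one. The sup-norm distance between two copies driven by the same data is therefore nonincreasing. Unless it is zero, it strictly decreases over $K$ steps.

It follows that every stationary law of the pair is supported on the diagonal. Start one copy from any stationary law. The Cesàro averages of the laws of the pair are tight, and their limit points are stationary. The monotone distance must then tend to zero. This gives uniqueness and convergence in law. Uniform integrability gives convergence of the means, and Fatou's lemma gives $\mathbb E\omega_k\le1$.

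Finally, $\bar C_{m\to k}=e^a/(1+e^a)$ with $\mathbb E\log u_k\le a=\mathbb E\log\omega_k\le0$. Since $\omega=u(1+\omega)$, Jensen's inequality gives $e^a\le\mathbb Eu_k\cdot\mathbb E(1+\omega_k)$. This proves (9). ∎

## Appendix B. Proof of the Upper Bounds in Theorem 4

The intervention is at $0$. Write $\mathcal Z_{i,j}=PW_i\cdots PW_{j+1}$. If $N>2t$, a row of $\mathcal Z_{i,i-t}$ is distributed as a translate of $Z_t(\cdot)$.

**Part (a).** Let $t=\|x\|_\infty-1$. Iterating (8) $t$ times from $x$ does not reach the origin, so in steady state

$$\omega_{x,t}\le\sum_{z\ne0}\mathcal Z_{t,0}(x,z)\,\omega_{z,0}.$$

Condition on $\mathcal Z_{t,0}$ and use Jensen's inequality with $\mathbb E\omega_z\le1$. This gives $\mathbb E\log\omega_x\le\mathbb E\log Z_t$. Part (a) follows from (9) and Theorem 1.

**Random walk estimates.** From now on $n\ge3$ and weak disorder holds. Write $P^j(x)=[P^j]_{0x}$. Summing the standard Gaussian estimates on $\mathbb Z^n$ over periodic images gives

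$$P^j(x)\lesssim j^{-n/2}e^{-c|x|^2/j}+K^{-1},\tag{16}$$

and $P^j(x)+P^{j+1}(x)\gtrsim j^{-n/2}+K^{-1}$ for $j\ge|x|^2\ge1$. Therefore

$$G_T(x):=\sum_{j=1}^TP^j(x)\lesssim h(x):=(1+|x|)^{2-n}+T/K,\tag{17}$$

and $G_T(x)\asymp h(x)$ when $x\ne0$ and $T\ge2|x|^2$.

**Step 1: a reverse moment inequality.** Suppose that $p^*<a<2$. We claim that, for large $N$ and $x\ne0$,

$$\mathbb Eu_x^a\lesssim\mathbb Eu_x^2.\tag{18}$$

The moment $\mathbb EZ_j^a$ grows exponentially, and $Z_j$ is a sum of at most $(2j+1)^n$ terms. So $\mathbb EZ_j(y)^a>2$ for some $j$ and $y$. Keep only the paths that go to $y$ and then return. Independence and symmetry give $\mathbb EZ_t(0)^a>4$ for $t=2j$.

Apply Lemma 2 in steady state with $\epsilon=0$ and $w_0=u_{x,0}e_x$. It gives

$$u_{x,t}\ge u_{x,0}\,\mathcal Z_{t,0}(x,x)\,e^{-u_{x,0}M},\qquad M=4\sum_{i=1}^t\max_zW_{z,i}\mathcal Z_{i-1,0}(z,x).$$

The pair $(\mathcal Z_{t,0}(x,x),M)$ is independent of $u_{x,0}$. Its law depends on neither $x$ nor $N>2t$. By monotone convergence, there is $\eta>0$ with $\mathbb E[\mathcal Z_{t,0}(x,x)^ae^{-a\eta M}]\ge2$. Stationarity now yields $\mathbb Eu_x^a\ge2\,\mathbb E[u_x^a;u_x\le\eta]$. Hence

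$$\mathbb Eu_x^a\le2\,\mathbb E[u_x^a;u_x>\eta]\le2\eta^{a-2}\,\mathbb Eu_x^2.$$

**Step 2: a deterministic inequality.** For $0<\beta<1$, we have $-\log(1-u)\le\beta^{-1}u^{1-\beta}\omega^\beta$. Hölder's inequality and Lemma 1 then give $V_x\le\beta^{-1}(\mathbb Eu_x)^{1-\beta}$.

Fix $s>p$. If $p=2$, take $a=2$. Otherwise take $p^*<a<\min\{s,2\}$ and use (18). In both cases $\mathbb Eu_x^2\gtrsim(\mathbb Eu_x)^a$. Choosing $1-\beta=a/s$ gives $\mathbb Eu_x^2\gtrsim V_x^s$. By (10) and (13), there is $c_0>0$ such that

$$(PV-V)_x\ge c_0V_x^s\quad(x\ne0),\qquad\sum_xV_x^s\lesssim1.\tag{19}$$

**Step 3: two bounds on $V$.** Define the smooth periodic function

$$\sigma(x)=1+\frac{N^2}{\pi^2}\sum_{j=1}^n\sin^2\frac{\pi x_j}N\asymp1+|x|^2.$$

Its square root is $1$-Lipschitz, and its second derivatives are bounded by $2$. By Taylor's formula, $U=D\sigma^{-1/(s-1)}$ satisfies $PU-U\lesssim D^{1-s}U^s$. For a large constant $D$, we thus have $PU-U\le c_0U^s$ and $U_0\ge V_0$. At a positive maximum of $V-U$, (19) would give

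$$0\ge P(V-U)-(V-U)\ge c_0(V^s-U^s)>0.$$

So $V_x\le U_x\lesssim|x|^{-2/(s-1)}$.

Next, iterate $V\le PV+(\log2)e_0$ for $N^2$ steps. By (16), (17), (19) and Hölder's inequality, for $x\ne0$,

$$V_x\lesssim K^{-1}\sum_zV_z+G_{N^2}(x)\lesssim K^{-1/s}+|x|^{2-n}.$$

Finally, (9) and (10) give $\bar C_{0\to x}\le2\,\mathbb Eu_x\le2(PV)_x\lesssim\Gamma_s(x)$ for $|x|\ge2$. ∎

## Appendix C. A Moment Bound on the Torus

**Lemma 3.** *Let $1+2/n<s<p$, and define $w$ by (11) with $w_0=0$ and $m=0$. For large $N$ and $T\le K^{s-1}/\log^2K$,*

$$\|w_i(x)\|_s\lesssim\epsilon\,h(x)\qquad\text{for all }i\le T\text{ and all }x.$$

*Proof.* By linearity, take $\epsilon=1$. We treat the last $t$ steps exactly and the earlier steps by a martingale inequality. We will use the elementary bound

$$\sum_{|z|\le L}h(z)^s\lesssim\big(L^n(L^{2-n}+T/K)^s+1\big)\log L,\qquad L\ge2.\tag{20}$$

**Step 1: the sequence $a_t=\mathbb E\sum_yZ_t(y)^s$ tends to zero.** Reveal the weights in (4) one site at a time. This produces a nonnegative martingale with increments $(W_{y,t}-1)\hat Z_t(y)$, where $\hat Z_t(y)=\sum_zZ_{t-1}(z)P_{zy}$. The martingale converges, so its increments tend to zero almost surely.

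At a maximizer $y$ of $\hat Z_t$, the factor $W_{y,t}-1$ is independent of $\hat Z_t$ and has a fixed continuous law. Hence $\max_y\hat Z_t(y)\to0$ in probability, and the same follows for $\max_yZ_{t-1}(y)$. Now

$$\sum_yZ_t(y)^s\le Z_t\max_yZ_t(y)^{s-1}\le Z_t^s.$$

Since $s<p^*$, the variables $Z_t^s$ are uniformly integrable. Thus $a_t\to0$.

**Step 2: a kernel estimate.** Put $h_R(x)=(R+|x|)^{2-n}+T/K$. We claim that for $2\le J\le R\le N$,

$$\sum_{J<l\le T}\sum_zP^l(z-y)^s\,h_R(z)^s\le(\delta_J+\delta'_N)\,h_R(y)^s,\tag{21}$$

where $\delta_J\to0$ and $\delta'_N\to0$ do not depend on $R$, $T$ or $y$.

Let $a=ns-2>n$. By (16),

$$\sum_{J<l\le T}P^l(z)^s\lesssim(\sqrt J+|z|)^{-a}+TK^{-s}.$$

Consider the first term on the right, and put $L=R+|y|$. The sites with $R+|z|\ge L/2$ have $h_R(z)\lesssim h_R(y)$, so they contribute $\lesssim J^{(n-a)/2}h_R(y)^s$. The other sites have $|z-y|\ge L/2$ and $|z|\le L$. By (20), they contribute

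$$\lesssim L^{-a}\big(L^nh_R(y)^s+1\big)\log L\le(L^{n-a}+L^{2-2s})(\log L)\,h_R(y)^s.$$

Both coefficients tend to zero as $J\to\infty$, since $L\ge J$.

For the second term, use (20) on the whole torus and $h_R(y)\gtrsim(N^2+T)/K$. Its contribution is $\lesssim(TK^{1-s}+N^{2-2s})(\log N)\,h_R(y)^s$. This proves (21).

**Step 3: closing the bound.** Fix $J$ and $t$, put $R=J+t$, and take $N>2R$. Let

$$\Xi=\max_{i\le T,\,z}\|w_i(z)\|_s/h_R(z)<\infty.$$

For $i\le t$, $w_i$ vanishes beyond distance $t$ from the origin and has moments bounded in $N$. So $\|w_i(x)\|_s\le c_{J,t}h_R(x)$.

For $i>t$, put $\mathcal Z=\mathcal Z_{i,i-t}$ and $Q_l=\mathcal ZP^l$. Recursion (11) gives

$$w_i=w'+\mathcal Z\,\mathbb Ew_{i-t}+\sum_{j=1}^{i-t}Q_{i-t-j+1}(W_j-I)w_{j-1},$$

where $w'$ has the law of $w_t$. Since $\mathbb Ew_{i-t}=G_{i-t}\lesssim h$, the first two terms have $L^s$ norm at most $c_{J,t}h_R(x)$ at $x$.

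Given $\mathcal Z$, the last term is a sum of martingale differences indexed by time and site. For such sums, $\mathbb E|\sum D_j|^s\le2\sum\mathbb E|D_j|^s$ when $1\le s\le2$ (von Bahr and Esseen, 1965). Its $s$-th absolute moment at $x$ is therefore

$$\lesssim\Xi^s\sum_{l=1}^T\sum_z\mathbb EQ_l(x,z)^s\,h_R(z)^s.$$

Note that $h_R(z)\le2^{n-2}h_R(x)$ when $|z-x|\le R$. For $l\le J$, the row $Q_l(x,\cdot)$ is supported on such sites. Since $P$ contracts $\ell^s$, these terms sum to $\lesssim Ja_th_R(x)^s$.

For $l>J$, Jensen's inequality gives

$$Q_l(x,z)^s\le\Big(\sum_y\mathcal Z(x,y)\Big)^{s-1}\sum_y\mathcal Z(x,y)P^l(z-y)^s.$$

By (21) and $\sup_t\mathbb EZ_t^s<\infty$, these terms sum to $\lesssim(\delta_J+\delta'_N)h_R(x)^s$. We have shown that

$$\Xi\le c_{J,t}+c\,(Ja_t+\delta_J+\delta'_N)^{1/s}\,\Xi,$$

with $c$ independent of $J$ and $t$. Choose $J$, then $t$, then $N$ large enough that the coefficient of $\Xi$ is at most $1/2$. Then $\Xi\le2c_{J,t}$, and $h_R\le h$ completes the proof. ∎

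## Appendix D. Proof of the Lower Bound in Theorem 4

Fix $s\in(1+2/n,p)$ and $\delta>0$. Let $r=|x|$ be large, which forces $N$ to be large. We apply Lemma 2 in steady state with $w_0=0$ and a source weak enough to make the correction $S$ negligible.

**Step 1: parameters.** Write $\Gamma=\Gamma_s(x)$, and choose

$$T=\lceil2\Gamma^{1-s}\rceil,\qquad\nu=r^{-\delta}\Gamma,\qquad\epsilon=\nu/h(x).$$

From the definition of $\Gamma$,

$$2r^2\le T\le3\max\{r^2,K^{1-1/s}\}\le K^{s-1}/\log^2K.$$

Also $T\le3r^n$, because $\Gamma\ge r^{-n}$.

We have $h(x)\gtrsim\Gamma$. This is clear if $\Gamma\le2r^{2-n}$. Otherwise $K^{-1/s}\ge\Gamma/2$, and so $T/K\gtrsim\Gamma$. Hence $\epsilon\lesssim r^{-\delta}$, and in particular $\epsilon\le1/4$.

**Step 2: the lower tail.** Put $Y=w_T(x)/\nu$. By (17) and Lemma 3, $\mathbb EY\gtrsim1$ and $\|Y\|_s\lesssim1$. The Paley–Zygmund and Markov inequalities give constants $y_0<y_1$ and $\eta>0$ with

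$$\mathbb P(\log Y\le y_0)\le1-\eta,\qquad\mathbb P(\log Y\le y_1)\ge1-\eta/2.$$

We now use an idea of Paouris and Valettas (2018). The variable $Y$ is a positive combination of exponentials of linear forms in the Gaussian observations, so $\log Y$ is convex in them. Let $\Phi$ be the standard normal distribution function. Ehrhard's (1983) inequality implies that $y\mapsto\Phi^{-1}(\mathbb P(f\le y))$ is concave for every convex function $f$ of a Gaussian vector.

For $f=\log Y$, the two bounds above force this concave function to decrease at a uniform linear rate as $y$ decreases from $y_0$. Hence

$$\mathbb P(Y\le e^{-y})\lesssim e^{-cy^2}\quad(y\ge0),\qquad\mathbb E\log w_T(x)\ge\log\nu-O(1).\tag{22}$$

**Step 3: the correction.** Since $\chi(y)\lesssim y^s$, recursion (11) and Lemma 3 give

$$\mathbb ES_T(x)\lesssim\epsilon^s\sum_zG_T(z-x)\,h(z)^s.$$

For $|z|\ge r/2$, use $h(z)\lesssim h(x)$ and $\sum_zG_T(z)=T$. For $|z|<r/2$, use $G_T(z-x)\lesssim h(x)$, (20) and $r^nh(x)\lesssim T$. With $\beta=\delta(s-1)$, the result is

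$$\mathbb ES_T(x)\lesssim\nu\big(T\nu^{s-1}+\epsilon^{s-1}\big)\log r\lesssim\nu\,r^{-\beta}\log r.$$

The event $\{Y\ge r^{-\beta/2}\}$ therefore contributes $o(1)$ to $\mathbb E[S_T(x)/w_T(x)]$.

Its complement has probability $\lesssim e^{-c\log^2r}$ by (22). The vectors $w_j$ are supported within distance $T$ of the origin. So the second bound in (12) and Lemma 3 give

$$\|S_T(x)/w_T(x)\|_s\lesssim T(2T+1)^n,$$

which is polynomial in $r$. By Hölder's inequality, the complement also contributes $o(1)$.

Combining this with (12) and (22) gives $\mathbb E\log u_x\ge\log\nu-O(1)$. By (9), $\bar C_{0\to x}\gtrsim r^{-\delta}\Gamma_s(x)$. ∎
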